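\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Assumptions}[Theorem]{Assumptions}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\osc}{osc}

\begin{document}

\title{A sharp computational threshold for optimal lending with quadratic cost and multiple default times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lender controls, at quadratic cost, the drifts of $n$ banks with independent noises of unit volatility. Each bank defaults when it hits a barrier. Backward induction treats this problem through the $2^n$ possible sets of defaulted banks, and we ask when polynomial time is enough. For Brownian banks on networks of maximal degree $\Delta\ge3$, where the joint default of two neighbours causes running and terminal losses of total size at most $\lambda$, the threshold is $\lambda_c=2\log\frac{\Delta}{\Delta-2}$. For $\lambda\le\lambda_c$, the critical value included, the value and the optimal feedback can be approximated, and a nearly optimal control can be run, in randomized polynomial time. For $\lambda>\lambda_c$ there is a constant accuracy at which neither the value per bank nor the feedback can be so computed, unless $\mathrm{NP}=\mathrm{RP}$. Given samples from the one-bank problems, the algorithm for the value extends to bounded path-dependent losses and to contagion in the drifts, under an explicit bound on weighted self-avoiding chains. It rests on a Poincar\'e inequality for Gibbs measures on arbitrary state spaces which remains valid at the critical point.
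\end{abstract}

\textbf{AMS Classification subjects:} 93E20, 60K35, 68Q17, 91G45. \medskip

\textbf{Keywords or phrases:} Stochastic optimal control, multiple default times, financial network, Gibbs measure, computational phase transition.

\section{Introduction}

Stochastic control problems with several random terminal times arise whenever a system goes on after some of its components have failed. The leading example is a network of banks supported by a \textit{lender of last resort}.

Two classes of models are in use. In the first, defaults are inaccessible times with a conditional density, see, e.g., \cite{JKP,Pha}. In the second, the \textit{structural} one, they are hitting times of the controlled state. Cordoni and Di Persio \cite{CDP} formulated the structural problem for $n$ components that fail in an unknown order, and considered in particular a lender who pays a quadratic cost; see also \cite{CDPP}. Their scheme is a backward induction with one control problem for each set of defaulted banks, hence about $2^n$ problems. For exchangeable banks one can pass to a mean-field limit, as in \cite{BGTZ,CRR}, but this discards the network. Some static bailout problems on networks are known to be NP-hard \cite{JP}.

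The present paper asks for which networks the dynamic problem can be solved in polynomial time. In the basic case the capital of bank $i$ follows
\[
dX^i(t)=(b_i+\alpha^i(t))\,dt+dW^i(t)
\]
until the time $\tau_i$ at which it reaches $0$, and the lender minimizes
\begin{equation}\label{EQN:Intro}
\EE\Big[\frac12\int_0^1|\alpha(t)|^2dt+\sum_{ij}\Big(p_{ij}\,(1-\tau_i\vee\tau_j)^++q_{ij}\Ind{\tau_i\vee\tau_j\le1}\Big)\Big].
\end{equation}
The sum runs over the edges of a graph of maximal degree $\Delta\ge3$. Thus $p_{ij}\ge0$ is lost per unit of time while both neighbours are in default, and $q_{ij}\ge0$ is lost once. We assume $p_{ij}+q_{ij}\le\lambda$.

The main result, Theorem \ref{THM:Main}, is that the worst-case complexity of this problem changes exactly at
\[
\lambda_c(\Delta):=2\log\frac{\Delta}{\Delta-2}\,,\qquad\text{that is, where}\quad(\Delta-1)\tanh\frac\lambda4=1\,.
\]
For $\lambda\le\lambda_c$ the value, the optimal feedback and an $\varepsilon$-optimal control are obtained by randomized algorithms. Their running time is polynomial in $n$, in $1/\varepsilon$ and in the size of the rational data written in unary, with an exponent that depends neither on $\Delta$ nor on $\lambda$. For $\lambda>\lambda_c$ no such algorithm reaches a certain constant accuracy on the value per bank, or on the feedback, unless $\mathrm{NP}=\mathrm{RP}$.

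The first step is classical. By the logarithmic transformation \cite{BD,Fle,Fol}, the optimally controlled paths have a Gibbs law. The resulting link between multi-agent control and graphical models was exploited in \cite{BWK}. If all the $p_{ij}$ vanish, the Gibbs law reduces to an Ising model, for which the threshold is known: see \cite{CLV,Wei} below it, \cite{CCYZ} at the critical point, and \cite{GSV,SS} above it. Our hardness result is a reduction from the theorem of Sly and Sun \cite{SS}.

As soon as the dates of the defaults matter, each bank carries a continuum of states and the two-spin algorithms do not apply. Dobrushin's criterion \cite{Dob} does apply, but it requires $\Delta\tanh(\lambda/4)<1$ and so misses the threshold; see \cite{LY} for algorithms with finitely many states under a weak interaction condition. We prove a Poincar\'e inequality with a polynomial constant for Gibbs measures on arbitrary state spaces, under a condition on self-avoiding chains that includes $(\Delta-1)\tanh(\lambda/4)=1$. To our knowledge this inequality is new. It also covers bounded losses that depend on the whole paths of groups of banks, and weak contagion through the drifts. Whenever it applies, the value is obtained from the $n$ one-bank problems and polynomially many simulations.

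Throughout, the lending cost is quadratic, the volatility is the same for all banks and regimes, and the interactions are bounded. Hence we do not cover the state-dependent volatilities, or the regime-dependent quadratic weights, allowed in \cite{CDP}. No result of \cite{CDP} is used, see Remark \ref{REM:CDP}.

Section \ref{SEC:GS} sets up the general problem and its Gibbs solution. Section \ref{SEC:Inf} bounds the influence of one bank on the others, and Section \ref{SEC:Poi} derives the Poincar\'e inequality and the algorithm. Section \ref{SEC:BN} proves the sharp threshold for problem \eqref{EQN:Intro}.

\section{The general setting}\label{SEC:GS}

Fix $T<\infty$ and let $W$ be an $n$-dimensional Brownian motion under $\PP$, with augmented natural filtration $(\mathcal F_t)_{t\le T}$. Without lending, bank $i$ starts from $x_i>0$ and evolves according to
\begin{equation}\label{EQN:Dyn}
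dX^i(t)=\Big(\mu^i(t,X^i(t))+\partial_x\varphi^{i;\pi(t)}(X^i(t))\Big)dt+dW^i(t)\,,\qquad t<\tau_i\,,
\end{equation}
and it stays at $0$ after $\tau_i:=\inf\{t\le T:X^i(t)=0\}$, where $\inf\emptyset=\infty$. Here $\pi(t):=\{j:\tau_j\le t\}$ is the set of defaulted banks, so that $\varphi$ describes contagion.

A progressively measurable process $\alpha$, with $\int_0^T|\alpha|^2dt<\infty$ a.s., is an admissible control if the stochastic exponential of $\int\alpha\cdot dW$ is a martingale. It then defines a probability $\PP^\alpha$ on $\mathcal F_T$, under which $\alpha^i$ is added to the drift in \eqref{EQN:Dyn}. We minimize
\begin{equation}\label{EQN:Cost}
J(\alpha):=\EE^\alpha\Big[\frac12\int_0^T|\alpha(t)|^2dt+\sum_{i=1}^nC^i(X^i)+\sum_{e\in\mathcal E_0}\ell_e\big((X^i)_{i\in e}\big)\Big],
\end{equation}
and we set $V:=\inf_\alpha J(\alpha)$. The finite family $\mathcal E_0$ consists of nonempty \textit{groups} of banks, possibly repeated.

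\begin{Assumptions}\label{ASS:1}
\begin{description}
\item[(i)] Each $\mu^i$ is measurable and Lipschitz in $x$, uniformly in $t$, and $\mu^i(\cdot,0)$ is bounded.
\item[(ii)] Each $\varphi=\varphi^{i;\pi}$ is of class $C^2$ and depends on $\pi$ only through $\pi\cap N_i$, for a given set $N_i$ of counterparties. The functions $\varphi$, $\varphi'$, $\varphi''$ and $\mu^i\varphi'$ are bounded.
\item[(iii)] Each $C^i$ is a measurable functional of the path with values in $[0,\infty)$. Each $\ell_e$ is bounded and measurable.
\end{description}
\end{Assumptions}

For instance, $C^i$ may consist of quadratic running and terminal costs. Let $P_i$ be the law of $X^i$ when $\varphi=0$, and put
\[
V^i:=-\log\int e^{-C^i}dP_i\,,\qquad \nu_i:=e^{V^i-C^i}P_i\,,\qquad\nu:=\nu_1\otimes\dots\otimes\nu_n\,.
\]
By the next theorem, $V^i$ and $\nu_i$ are the value and the optimal law for bank $i$ considered alone.

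Contagion can be rewritten as a loss. Split $[0,\tau_i\wedge T]$ into the at most $|N_i|+1$ intervals $[s,s']$ inside which $\pi(t)\cap N_i$ is constant. Writing $\varphi$ for $\varphi^{i;\pi(s)}$, define
\[
\ell^c_i:=\sum_{[s,s']}\Big(\varphi(X^i(s))-\varphi(X^i(s'))+\int_s^{s'}\Big(\mu^i\varphi'+\frac{\varphi''+(\varphi')^2}2\Big)(t,X^i(t))\,dt\Big).
\]
This is a bounded functional attached to the group $\{i\}\cup N_i$. Let $\mathcal E$ be the family $\mathcal E_0$ enlarged by these groups, and let $H:=\sum_{e\in\mathcal E}\ell_e$. The logarithmic transformation of \cite{BD,Fle,Fol} takes the following form.

\begin{Theorem}\label{THM:Gibbs}
Under Assumptions \ref{ASS:1},
\[
V=\sum_{i=1}^nV^i-\log Z\,,\qquad Z:=\int e^{-H}d\nu\,.
\]
Let $\Xi$ be the sum of the last two terms in \eqref{EQN:Cost}, and $u_t:=\EE[e^{-\Xi}\mid\mathcal F_t]$. The control $\bar\alpha$ defined by $du_t=u_t\,\bar\alpha(t)\cdot dW(t)$ is optimal, and under it the paths have the law $m:=Z^{-1}e^{-H}\nu$.
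\end{Theorem}

\begin{proof}
The term $\frac12\EE^\alpha\int_0^T|\alpha|^2dt$ is the relative entropy $\mathcal H(\PP^\alpha|\PP)$, see \cite{Fol}. Hence $J(\alpha)=-\log u_0+\mathcal H(\PP^\alpha|\bar\PP)$, where $\bar\PP:=u_0^{-1}e^{-\Xi}\,\PP$. By martingale representation $\bar\alpha$ exists and $\bar\PP=\PP^{\bar\alpha}$, so $\bar\alpha$ is optimal and $V=-\log u_0$. By Girsanov's theorem, and It\^o's formula on each interval $[s,s']$, the law of $X$ under $\PP$ has density $\exp(-\sum_i\ell_i^c)$ with respect to $P_1\otimes\dots\otimes P_n$. The formulas for $V$ and $m$ follow.
\end{proof}

We now measure the strength of the interactions. Subtracting constants, we assume $0\le\ell_e\le K_e$. Write $\osc f:=\sup f-\inf f$ and
\[
D_e:=\max_{i\in e}\ \sup_{a,a'}\ \osc_y\big(\ell_e(a,y)-\ell_e(a',y)\big)\le2K_e\,,\qquad\theta_e:=\tanh\frac{D_e}4\,,
\]
where $a,a'$ are paths of bank $i$ and $y$ collects the paths of the other members of $e$.

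A \textit{chain} of length $r\ge0$ is a sequence $(i_0,e_1,i_1,\dots,e_r,i_r)$ of distinct banks and distinct members of $\mathcal E$, with $i_{q-1},i_q\in e_q$. Its weight is $\theta_{e_1}\cdots\theta_{e_r}$. We denote by $S_r(i)$ the total weight of the chains of length $r$ starting at $i$.

\begin{Assumptions}\label{ASS:2}
There is $\Lambda\ge1$ such that, for every $i$ and every $r$,
\[
\sum_{e\ni i}K_e\le\Lambda\,,\qquad S_r(i)\le\Lambda\,.
\]
\end{Assumptions}

No decay of $S_r(i)$ in $r$ is required, and the degrees may be unbounded.

\begin{Example}\label{EX:Pairs}
Let the groups be the edges of a graph of maximal degree $\Delta\ge3$, with $K_e,D_e\le\lambda$, and put $\rho:=(\Delta-1)\tanh(\lambda/4)$. At most $\Delta(\Delta-1)^{r-1}$ chains of length $r\ge1$ start at a given bank, so $S_r(i)\le\frac32\rho^r$. Moreover $\Delta\lambda_c(\Delta)\le6\log3$. Thus Assumptions \ref{ASS:2} hold with $\Lambda=7$ for all $\Delta$ and all $\lambda\le\lambda_c(\Delta)$.

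Now let $\lambda<\lambda_c$ and add contagion from the neighbours, with the bounds in Assumptions \ref{ASS:1}(ii) at most $\eta\le1$. From any bank, the steps through contagion groups have total weight at most $C(\Delta,T)\eta$. The runs of consecutive edge steps, of all lengths together, have total weight at most $\frac32(1-\rho)^{-1}$. Summing a geometric series, Assumptions \ref{ASS:2} hold uniformly in $n$ when $\eta\le\eta_0(\Delta,\lambda,T)$.
\end{Example}

\subsection{A bound on the influence of one bank}\label{SEC:Inf}

We write $\omega=(\omega_1,\dots,\omega_n)$ for a configuration of paths. Given a set $U$ of banks, a \textit{reduced system} on $U$ is a probability
\[
m_U(d\omega_U)\ \propto\ \exp\Big(-\sum_e\ell_e(\omega_{e\cap U},y^e)\Big)\prod_{i\in U}\nu_i(d\omega_i)\,,
\]
where $y^e$ is any choice of paths for the banks in $e\setminus U$. A frozen bank may therefore show different paths to different groups. Conditioning on some coordinates always means freezing them, so conditional expectations are defined everywhere.

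For a bounded measurable $g$, let $\delta_k(g)$ be the supremum of the changes of $g$ when only $\omega_k$ changes. Let $G_U(v,k)$ be the total weight of the chains from $v$ to $k$ whose banks lie in $U$, so that $G_U(v,v)=1$.

The next bound extends Fisher's inequality for the Ising model \cite{Fis}. Its proof is a dual form of the recursive couplings of \cite{CZ,GMP}, with the splitting of a vertex used in \cite{Wei}.

\begin{Lemma}\label{LEM:SAW}
For every reduced system, every $v\in U$ and every bounded measurable function $g$ of $\omega_U$,
\[
\osc_a\ m_U(g\mid\omega_v=a)\le\sum_{k\in U}G_U(v,k)\,\delta_k(g)\,.
\]
\end{Lemma}

\begin{proof}
We first recall an elementary fact. Suppose that two probabilities satisfy $c\le dQ'/dQ\le ce^D$ for some $c,D>0$. Bounding the convex function $(x-1)^+$ by its chord, their total variation distance is at most
\[
\frac{(ce^D-1)(1-c)}{c(e^D-1)}=\frac{e^D+1-ce^D-c^{-1}}{e^D-1}\le\frac{(e^{D/2}-1)^2}{e^D-1}=\tanh\frac D4\,.
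\]
Consequently
\begin{equation}\label{EQN:TV}
|Q(f)-Q'(f)|\le\tanh(D/4)\,\osc f\,.
\end{equation}

We argue by induction on $|U|$, the case $|U|=1$ being trivial. Fix two paths $a,a'$ and let $e_1,\dots,e_d$ be the groups containing $v$. For $0\le q\le d$, let $Q_q$ be the reduced system on $U\setminus\{v\}$ in which $v$ shows $a'$ to $e_1,\dots,e_q$ and $a$ to the other groups. With $g_a:=g(a,\cdot)$ we have
\[
|m_U(g\mid\omega_v=a)-m_U(g\mid\omega_v=a')|\le\delta_v(g)+\sum_{q=1}^d|Q_q(g_a)-Q_{q-1}(g_a)|\,.
\]

Fix $q$ and put $B:=(e_q\cap U)\setminus\{v\}$. The logarithm of $dQ_q/dQ_{q-1}$ depends only on $\omega_B$ and has oscillation at most $D_{e_q}$. Hence $g_a$ has the same conditional expectation $f(\omega_B)$ given $\omega_B$ under both measures, and \eqref{EQN:TV} yields
\[
|Q_q(g_a)-Q_{q-1}(g_a)|\le\theta_{e_q}\osc f\le\theta_{e_q}\sum_{w\in B}\delta_w(f)\,.
\]
Freezing $B\setminus\{w\}$ leaves a reduced system on the smaller set $U':=(U\setminus e_q)\cup\{w\}$. By induction,
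\[
\delta_w(f)\le\sum_{k\in U'}G_{U'}(w,k)\,\delta_k(g)\,.
\]
A chain in $U'$ does not visit $v$, and it cannot use $e_q$, because $e_q\cap U'=\{w\}$. Prefixing it with $(v,e_q)$ gives a chain in $U$. The chains so obtained are all different, and the claim follows by summation.
\end{proof}

\subsection{A Poincar\'e inequality and a polynomial algorithm}\label{SEC:Poi}

We denote by $\omega_{-i}$ the paths of all the banks but $i$.

\begin{Theorem}\label{THM:Poi}
Let Assumptions \ref{ASS:1} and \ref{ASS:2} hold. There is a constant $C$, depending only on $\Lambda$, with the following properties.
\begin{description}
\item[(i)] For every $g\in L^2(m)$,
\[
\Var_m(g)\le Cn^C\sum_{i=1}^nm\big(\Var_m(g\mid\omega_{-i})\big)\,.
\]
\item[(ii)] For every $\varepsilon\in(0,1)$, a randomized algorithm computes $V-\sum_iV^i$ within $\varepsilon$, with probability at least $3/4$. It uses at most $Cn^C\varepsilon^{-2}\log(2/\varepsilon)$ evaluations of $H$ and samples from the one-bank laws $\nu_i$.
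\end{description}
\end{Theorem}

\begin{Remark}
The proof of (i) uses no property of the $\nu_i$, which may be any probabilities on standard Borel spaces. At the critical point Lemma \ref{LEM:SAW} gives no bound on the total influence $\sum_rS_r(i)$ that is uniform in $n$. We therefore reveal the paths of the groups at random times, with rates chosen so that every interaction not revealed by time $t$ is multiplied by $1-t$. The total influence is then $O(1/t)$, and its integral costs only a power of $n$.

This is a localization scheme in the sense of \cite{CE}. It is a variant of the field dynamics of \cite{CFYZ}, of which edge versions exist for two-spin systems. The integration of a $1/t$ bound was used for the critical Ising and hard-core models in \cite{CCYZ}. Step 1 below is a form of spectral independence \cite{ALO}, obtained through Lipschitz functions as in \cite{Che}.
\end{Remark}

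\begin{proof}
\textit{Step 1.} Let $t\in(0,1]$ and let $Q$ be any reduced system for the losses $(1-t)\ell_e$. Put $c:=\cosh^{-2}(\Lambda/2)$. We claim that
\begin{equation}\label{EQN:SI}
\sum_eK_e\Var_Q\big(Q(g\mid\omega_e)\big)\le\kappa(t)\Var_Q(g)\,,\qquad\kappa(t):=\min\Big(n\Lambda,\frac{\Lambda^2}{ct}\Big).
\end{equation}
The bound $n\Lambda$ follows from $\sum_eK_e\le n\Lambda$. For the other one, note that $D_e/4\le\Lambda/2$, and that for $0\le x\le\Lambda/2$
\[
\tanh((1-t)x)\le\tanh x-ctx\le(1-ct)\tanh x\,.
\]
So the chains starting at any bank now have total weight at most $\sum_r\Lambda(1-ct)^r=\Lambda/(ct)$.

Consider the operator $\mathcal Tg:=\sum_eK_e\,Q(g\mid\omega_e)$. It is self-adjoint and nonnegative on the centred functions of $L^2(Q)$, and its quadratic form is the left-hand side of \eqref{EQN:SI}. Put $\delta(g):=\max_k\delta_k(g)$. The quantity $\delta_v(Q(g\mid\omega_e))$ vanishes if $v\notin e$. If $v\in e$ it is at most $\Lambda\delta(g)/(ct)$, by Lemma \ref{LEM:SAW} applied with $e\setminus\{v\}$ frozen. Therefore $\delta(\mathcal Tg)\le\Lambda^2\delta(g)/(ct)$. For $g$ bounded and centred, and for all $j$, we get
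\[
\|\mathcal T^jg\|_{L^2(Q)}\le\osc\mathcal T^jg\le n\,\delta(g)\Big(\frac{\Lambda^2}{ct}\Big)^j.
\]
Thus the spectral measure of $g$ is carried by $[0,\Lambda^2/(ct)]$. Bounded functions being dense, \eqref{EQN:SI} follows.

\textit{Step 2.} Draw $\omega$ from $m$. Given $\omega$, attach to the groups independent exponential clocks with rates $r_e(\omega):=K_e-\ell_e(\omega_e)\in[0,K_e]$. When the clock of $e$ rings, the paths $\omega_e$ are revealed. Let $\mathcal G_t$ be generated by the rings and the paths revealed up to time $t\le1$.

A clock that has not rung contributes to the likelihood a factor proportional to $e^{t\ell_e}$. A clock that has rung contributes a function of the revealed paths. By Bayes' formula, the conditional law $Q_t$ of $\omega$ given $\mathcal G_t$ is the reduced system for the losses $(1-t)\ell_e$, with the revealed banks frozen.

Let $g$ be bounded. The bounded martingale $M_t:=Q_t(g)$ is Lipschitz between the finitely many rings, so its quadratic variation is the sum of its squared jumps. If $e$ rings at time $t$, the jump is $Q_{t-}(g\mid\omega_e)-Q_{t-}(g)$. Compensating the clocks in the filtration where $\omega$ is known from the start, we obtain
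\[
\EE(M_t-M_0)^2=\int_0^t\EE\sum_{e\text{ not rung at }s}r_e(\omega)\big(Q_s(g\mid\omega_e)-Q_s(g)\big)^2ds\,.
\]
Set $v(t):=\EE\Var_{Q_t}(g)=\Var_m(g)-\EE(M_t-M_0)^2$. We bound $r_e$ by $K_e$, condition on $\mathcal G_s$ and use \eqref{EQN:SI}. This gives $v'\ge-\kappa v$ almost everywhere. Since $\int_0^1\kappa\le\Lambda+c^{-1}\Lambda^2\log n$,
\[
\Var_m(g)=v(0)\le e^\Lambda n^{\Lambda^2/c}\,v(1)\,.
\]
Finally $Q_1$ is a product measure. By the Efron--Stein inequality and the law of total variance,
\[
v(1)\le\sum_i\EE\Var(g\mid\mathcal G_1,\omega_{-i})\le\sum_i\EE\Var(g\mid\omega_{-i})\,.
\]
This proves (i) for bounded $g$, and then for all $g\in L^2(m)$.

\textit{Step 3.} For $\beta\in[0,1]$ let $m_\beta\propto e^{-\beta H}\nu$. The losses $\beta\ell_e$ satisfy Assumptions \ref{ASS:2} as well. Consider the following lazy Metropolis chain. With probability $1/2$ it stays put. Otherwise it picks $i$ uniformly, forms $\omega'$ by replacing $\omega_i$ with a sample from $\nu_i$, and accepts $\omega'$ with probability $1\wedge e^{\beta(H(\omega)-H(\omega'))}$.

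The chain is reversible for $m_\beta$. The acceptance probability is at least $e^{-\Lambda}$, and the conditional law of $\omega_i$ given $\omega_{-i}$ has density at most $e^\Lambda$ with respect to $\nu_i$. Hence the Dirichlet form of the chain is at least
\[
\frac{e^{-2\Lambda}}{2n}\sum_im_\beta\big(\Var_{m_\beta}(g\mid\omega_{-i})\big)\,.
\]
By (i), after enlarging $C$, its spectral gap is at least $(Cn^C)^{-1}$. Start the chain from $\nu$, for which $d\nu/dm_\beta\le e^{n\Lambda}$. After $C'n^{C'}\log(2/\varepsilon)$ steps its law is within $\varepsilon/(2n\Lambda)$ of $m_\beta$ in total variation.

Now $-\log Z=\int_0^1m_\beta(H)\,d\beta$ and $0\le H\le n\Lambda$. Draw $\beta$ uniformly, run the chain and return $H$. This estimates $-\log Z$ with bias at most $\varepsilon/2$. By Chebyshev's inequality and Theorem \ref{THM:Gibbs}, the average of $\lceil4n^2\Lambda^2\varepsilon^{-2}\rceil$ independent copies satisfies (ii).
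\end{proof}

\begin{Remark}
We have not tried to optimize the exponent. If $\sum_rS_r(i)\le\chi$ for all $i$, then Step 1 holds with $\kappa=\Lambda\chi$. The constant in (i) is then $e^{\Lambda\chi}$, whatever $n$ is.
\end{Remark}

\section{The Brownian network problem}\label{SEC:BN}

We return to problem \eqref{EQN:Intro}. Thus $T=1$, $\mu^i=b_i$, $\varphi=0$, $C^i=0$, and the groups are the edges of a graph of maximal degree at most $\Delta$, with
\[
\ell_{ij}=p_{ij}\int_0^1\Ind{\tau_i\le s}\Ind{\tau_j\le s}\,ds+q_{ij}\Ind{\tau_i\le1}\Ind{\tau_j\le1}\,.
\]
We denote by $\mathcal N(\Delta,\lambda)$ the class of these problems with rational data $x_i,b_i,p_{ij},q_{ij}$ such that $p_{ij},q_{ij}\ge0$ and $p_{ij}+q_{ij}\le\lambda$. For two dates $a\le a'$, the difference $\ell_{ij}(a,\cdot)-\ell_{ij}(a',\cdot)$ takes values in $[0,\lambda]$. So $K_e,D_e\le\lambda$, and Example \ref{EX:Pairs} applies.

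A \textit{state} consists of a date $t<1$, the set of surviving banks and their capitals $x$. Let $\nu_i^{t,x}$ be the law of $\tau_i$ from this state, without lending. For a survivor, with $\Phi$ the standard normal distribution function and $0<s\le1-t$,
\begin{equation}\label{EQN:Law}
\nu_i^{t,x}(\tau_i\le t+s)=\Phi\Big(\frac{-x_i-b_is}{\sqrt s}\Big)+e^{-2b_ix_i}\,\Phi\Big(\frac{-x_i+b_is}{\sqrt s}\Big).
\end{equation}
For a defaulted bank it is a Dirac mass. Put
\[
u(t,x):=\int e^{-H}\prod_id\nu_i^{t,x}\,,\qquad m^{t,x}:=\frac{e^{-H}}{u(t,x)}\prod_i\nu_i^{t,x}\,.
\]
Past default dates affect $u$ only through a constant factor. Between defaults $u$ is smooth and solves
\begin{equation}\label{EQN:Heat}
\partial_tu+\sum_{i\text{ surviving}}\Big(\frac12\partial_{x_i}^2u+b_i\partial_{x_i}u\Big)=0\,.
\end{equation}
By Theorem \ref{THM:Gibbs} and It\^o's formula, the optimal feedback is $\bar\alpha^i=\partial_{x_i}\log u$.

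\begin{Lemma}\label{LEM:Reg}
The following hold for the surviving banks, with $C$ depending only on an upper bound for $\Delta\lambda$.
\begin{description}
\item[(i)] Let $R_i:=x_i^{-1}+(1-t)^{-1/2}+|b_i|$. For every multi-index $k$ of order at most three, $|\partial_x^ku|\le Cu\prod_iR_i^{k_i}$.
\item[(ii)] We have $\bar\alpha^i(t,x)=m^{t,x}(g_i)$, where the function
\[
g_i:=\partial_{x_i}\log\int\exp\Big(-\sum_{j\sim i}\ell_{ij}(a,\tau_j)\Big)\nu_i^{t,x}(da)
\]
of the default dates of the neighbours satisfies $0\le g_i\le C\big((1-t)^{-1/2}+|b_i|\big)$.
\end{description}
\end{Lemma}

\begin{proof}
For bounded $w$, the function $(t,x_i)\mapsto\int w\,d\nu_i^{t,x}$ solves the one-dimensional version of \eqref{EQN:Heat}. Interior estimates on a parabolic cylinder of radius $1/(2R_i)$ bound its $k$-th space derivative by $C_kR_i^k\|w\|_\infty$. Hence $\partial_{x_i}^k\nu_i^{t,x}$ has total variation at most $C_kR_i^k$. Integrating $e^{-H}$ over the banks that are not differentiated gives a function of at most three dates, whose supremum is at most $e^{3\Delta\lambda}$ times its infimum. This proves (i).

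The formula in (ii) follows by integrating first in $\tau_i$. To bound $g_i$, let $w(a):=\exp(-\sum_{j\sim i}\ell_{ij}(a,\tau_j))$. This function is nondecreasing, takes values in $[e^{-\Delta\lambda},1]$ and is $\Delta\lambda$-Lipschitz on $[t,1]$. We have
\[
\int w\,d\nu_i^{t,x}=w(t)+\int_t^1\nu_i^{t,x}(\tau_i>s)\,w'(s)\,ds+\big(w(\infty)-w(1)\big)\nu_i^{t,x}(\tau_i>1)\,.
\]
Differentiating \eqref{EQN:Law} gives
\begin{equation}\label{EQN:Dens}
0<\partial_{x_i}\nu_i^{t,x}(\tau_i>t+s)\le s^{-1/2}+2|b_i|\,,
\end{equation}
and the bound on $g_i$ follows.
\end{proof}

\begin{Remark}\label{REM:CDP}
The rate $g_i$ is what the lender would give to bank $i$ if the default dates of its neighbours were fixed and known. The optimal rate is its Gibbs average. It is nonnegative, so the constraint $\alpha\ge0$ does not change the problem.

The optimal rate is strictly positive as soon as some $p_{ij}>0$. This is due only to the effect of the control on the default times, which the variational argument of \cite{CDP} keeps fixed. For $q=0$ the adjoint equations of \cite{CDP} have zero data and would prescribe no lending, so they cannot be used here.
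\end{Remark}

In the next theorem, \textit{polynomial} means polynomial in the size $N$ of the input. Here $N\ge2$ bounds $n$, $1/\varepsilon$, and the absolute values of the numerators and denominators of the data, including the state when one is given. An algorithm computes a number within a given accuracy if it does so with probability at least $3/4$. As usual, taking medians makes the failure probability exponentially small.

\begin{Theorem}[Sharp threshold]\label{THM:Main}
Let $\Delta\ge3$ and consider the class $\mathcal N(\Delta,\lambda)$.
\begin{description}
\item[(i)] Let $\lambda\le\lambda_c(\Delta)$. Then $V$, and the optimal feedback at any given state, can be computed within $\varepsilon$ in randomized polynomial time. Moreover there is a randomized control $\alpha\ge0$ with $J(\alpha)\le V+\varepsilon$, which is updated at polynomially many dates and is computed from the observed states in polynomial time. The polynomials do not depend on $\Delta$ or $\lambda$.
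\item[(ii)] Let $\lambda>\lambda_c(\Delta)$. There is $c>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm computes $V$ within $cn$ on the whole class, and none computes each $\bar\alpha^i$ within $c$ at all states. This remains true with only running losses, or with only terminal losses. For $V$ it remains true with identical banks.
\end{description}
\end{Theorem}

\begin{proof}
\textit{Step 1: value and feedback for $\lambda\le\lambda_c$.} At any state, Theorem \ref{THM:Poi} applies to $m^{t,x}$ with $\Lambda=7$. Round the default dates in $(t,1]$ up to a grid that contains $1$. This changes $H$, and hence $\log u$, by at most $7n$ times the mesh, and it preserves the bounds on $K_e$ and $D_e$. So a grid of polynomial size is enough.

By \eqref{EQN:Law}, the rounded dates can be sampled in polynomial time with exponentially small error. The same holds for the other random choices of the algorithm. Thus $\log u$, and in particular $V=-\log u(0,x)$, is computed within $\varepsilon$ in polynomial time.

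By Lemma \ref{LEM:Reg}(i), $|\partial_{x_i}^2\log u|\le CR_i^2$. A difference quotient with step of order $\varepsilon R_i^{-2}$ therefore gives $\bar\alpha^i$ within $\varepsilon$, and it needs only polynomial accuracy on $\log u$.

\textit{Step 2: the control for $\lambda\le\lambda_c$.} Let $\alpha\ge0$ be any bounded control, and let $W^\alpha$ be the Brownian motion under $\PP^\alpha$. On the event $\{0<X^i(t)\le d\}$ we have $b_i(t-s)+W^{\alpha,i}(t)-W^{\alpha,i}(s)\le d$ for every $s\le t$. Reversing time, we can use \eqref{EQN:Dens}, which bounds the density of the maximum of a Brownian motion with drift. This gives
\begin{equation}\label{EQN:Near}
\PP^\alpha(0<X^i(t)\le d)\le d\,(t^{-1/2}+2N)\,.
\end{equation}

We shall choose $\delta$, then $d$, then $h$, as large negative integer powers of $N$. By Lemma \ref{LEM:Reg}(ii), $0\le\bar\alpha^i\le A:=C(\delta^{-1/2}+N)$ on $[0,1-\delta]$. The control $\alpha$ is updated at the multiples of $h$ and vanishes after $1-\delta$. If at an update some survivor has capital outside $[d,1/d]$, it lends nothing until the next one. Otherwise it rounds the capitals to multiples of $h$. It then computes all the $\bar\alpha^i$ within $h$, with total failure probability at most $h$, and truncates them to $[0,A]$. By Step 1 the total running time is polynomial.

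It\^o's formula for $-\log u_t$ gives
\[
\EE^\alpha\Big[-\log u_{1-\delta}+\frac12\int_0^{1-\delta}|\alpha|^2dt\Big]=V+\frac12\EE^\alpha\int_0^{1-\delta}|\alpha-\bar\alpha|^2dt\,.
\]
Let $H_0$ be the total loss that results if no bank defaults after $1-\delta$. Then $H_0\le H\le H_0+7n$, and so $H_0\le-\log u_{1-\delta}$. Therefore
\begin{equation}\label{EQN:Regret}
J(\alpha)-V\le\frac12\EE^\alpha\int_0^{1-\delta}|\alpha-\bar\alpha|^2dt+7n\sum_i\PP^\alpha(1-\delta<\tau_i\le1)\,.
\end{equation}
By \eqref{EQN:Near} at the level $\delta^{1/3}$ and a Gaussian tail bound, the last term is at most $Cn^2N\delta^{1/3}$. We fix $\delta$ so that this is at most $\varepsilon/2$.

Call an interval between updates \textit{good} if all the survivors start it in $[d,1/d]$, the computation succeeds, and no capital moves by more than $h^{1/3}$ during it. Lemma \ref{LEM:Reg}(i) and \eqref{EQN:Heat} bound the space and time derivatives of $\bar\alpha^i$. For $h^{1/3}\le d/4$ they give, on good intervals,
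\[
|\alpha^i-\bar\alpha^i|\le Cn\,(d^{-1}+\delta^{-1/2}+N)^3h^{1/3}.
\]
On the other intervals $|\alpha-\bar\alpha|^2\le nA^2$. Their expected total length is at most $Cn\big(d(N+A)+h\big)$, by \eqref{EQN:Near}, Markov's inequality and a Gaussian tail bound. Choosing $d$ and then $h$, we make the first term of \eqref{EQN:Regret} at most $\varepsilon/2$. This proves (i).

\textit{Step 3: the value for $\lambda>\lambda_c$.} We use the theorem of Sly and Sun, in the exponential form proved in \cite{SS}, at zero external field. It states that if $\Delta\ge3$ and $(\Delta-1)\tanh\beta>1$, then there is $c_0>0$ with the following property. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm computes
\[
F:=\log\sum_{\sigma\in\{\pm1\}^n}\exp\Big(-\beta\sum_{ij}\sigma_i\sigma_j\Big)
\]
within $c_0n$ on all $\Delta$-regular graphs with $n$ vertices.

Decreasing $\lambda$ slightly, we may assume it rational. Take $\beta=\lambda/4$ and a $\Delta$-regular graph. Let $s_i$ be independent Bernoulli variables with parameter $p_*$, where $p_*/(1-p_*)=e^{\Delta\lambda/2}$. In the variables $\sigma_i=2s_i-1$ the linear terms cancel, and
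\begin{equation}\label{EQN:Ising}
\log\EE\exp\Big(-\lambda\sum_{ij}s_i\wedge s_j\Big)=F+n\Big(\frac12\log\big(p_*(1-p_*)\big)-\frac{\Delta\lambda}8\Big).
\end{equation}

Give all the banks the same capital $x$ and the same drift $b$, in one of two ways.
\begin{itemize}
\item For terminal losses, take $p_{ij}=0$, $q_{ij}=\lambda$, $b=0$ and a rational $x$ with $2\Phi(-x)$ close to $p_*$. Put $s_i':=\Ind{\tau_i\le1}$.
\item For running losses, take $p_{ij}=\lambda$, $q_{ij}=0$, a large integer $b$ and $x=a/b$, where $a$ is rational and $e^{-2a}$ is close to $p_*$. Put $s_i':=(1-\tau_i)^+$. On an infinite horizon the barrier is hit with probability $e^{-2a}$, and $b^2$ times the hitting time has a law that does not depend on $b$.
\end{itemize}
In both cases $H=\lambda\sum_{ij}s_i'\wedge s_j'$. For any $\eta>0$ we can choose the data, independently of the graph, and couple $s_i'$ with $s_i$ so that $\EE|s_i-s_i'|\le\eta$.

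Replace the $s_i'$ by the $s_i$ one at a time. The expectation of $e^{-H}$ over all the variables but one is a function on $[0,1]$ whose logarithm is $\Delta\lambda$-Lipschitz. So each replacement changes $\log\EE e^{-H}$ by at most $\Delta\lambda e^{\Delta\lambda}\eta$. For small $\eta$, it follows that $-V$ is within $c_0n/4$ of \eqref{EQN:Ising}. An algorithm computing $V$ within $c_0n/2$ would thus compute $F$ within $c_0n$.

\textit{Step 4: the feedback for $\lambda>\lambda_c$.} Keep these instances, and regard $V$ as a function of the initial capitals. Since $0\le V\le\EE H\le\Delta\lambda\sum_i\PP(\tau_i\le1)$, there is an integer $L>x$, independent of the graph, such that $0\le V(L,\dots,L)\le c_0n/8$. As $\bar\alpha^i=-\partial_{x_i}V$ at time $0$,
\[
V(x,\dots,x)-V(L,\dots,L)=\sum_{i=1}^n\int_x^L\bar\alpha^i(0;L,\dots,L,y,x,\dots,x)\,dy\,,
\]
with $y$ in the $i$-th place. By Lemma \ref{LEM:Reg}(i) the integrands are Lipschitz in $y$, uniformly in $n$. Riemann sums with a fixed rational mesh therefore give the right-hand side within $c_0n/8$. Hence $O(n)$ evaluations of the feedback within $c_0/(4L)$ give $V(x,\dots,x)$ within $c_0n/2$. By Step 3 this proves (ii).
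\end{proof}

\begin{Remark}
Strictly below the threshold the optimal feedback is local. Let $\rho<1$ be as in Example \ref{EX:Pairs}, and take two states with the same date that agree within graph distance $r\ge2$ of a survivor $i$. Given the default dates at distance exactly $r$, the function $g_i$ has the same conditional expectation for both states. Changing those dates one at a time, Lemmas \ref{LEM:SAW} and \ref{LEM:Reg}(ii) show that the two values of $\bar\alpha^i$ differ by at most
\[
C\Delta\big((1-t)^{-1/2}+|b_i|\big)\frac{\rho^{\,r-1}}{1-\rho}\,.
\]
\end{Remark}

\begin{Remark}
If all the banks have the same rational volatility $\sigma>0$, dividing capitals and controls by $\sigma$ replaces $\lambda$ with $\lambda/\sigma^2$. The tractable region becomes $\lambda\le2\sigma^2\log\frac\Delta{\Delta-2}$. For given losses, it is at low volatility that the lender's problem is hard.
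\end{Remark}

\end{document}
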